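# On the Complexity of Solving Games Far from Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider bimatrix games with payoffs in $[0,1]$ and at most $n$ strategies per player that stay nondegenerate under all perturbations smaller than $\delta$. For $\delta$ between a large multiple of $1/n$ and a small constant, we show that the Lemke-Howson algorithm takes $(\delta n)^{\Theta(1/\delta)}$ pivots in the worst case, even with the best missing label. Under the exponential time hypothesis for PPAD, no algorithm solves these games in time $n^{O(1/\delta^{1-\epsilon})}$ for a fixed $\epsilon>0$. We also show that finding an equilibrium of a nondegenerate game is PPAD-complete with three payoff values, while it is easy with two.

## 1 Introduction

Every finite game has a Nash equilibrium, but finding one is PPAD-complete already for two players [6, 7]. The classical method for bimatrix games is the pivoting algorithm of Lemke and Howson [13], which can take exponentially many steps [18]. It assumes a nondegenerate game, and other games are perturbed first. Du [9] proved that recognizing degeneracy is NP-complete. His paper ends by asking what impact degeneracy has on the computation of equilibria, and how perturbations affect the efficiency of the Lemke-Howson algorithm.

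The known hardness results leave these questions open. Win-lose games are hard [1, 6], even very sparse ones [4], but nondegenerate win-lose games are trivial. A hard game can be made nondegenerate by an exponentially small perturbation, as in [12]. However, this introduces many payoff values and guarantees only an exponentially small distance from degeneracy. The smoothed lower bounds of [5, 6] are conditional, and they do not bound this distance from below. Balcan and Braverman [3] study a different kind of stability, which limits how far equilibria move, and obtain approximation algorithms.

In this paper, we measure a game by its distance $\delta$ from the degenerate games, and show that $1/\delta$ is essentially the exponent of the problem. A short argument solves any game in time $n^{O(1/\delta)}$. Our main work is to prove two lower bounds. For the Lemke-Howson algorithm, the bound is unconditional, tight up to a constant factor in the exponent, and survives every perturbation smaller than $\delta$. For arbitrary algorithms, it assumes that PPAD needs exponential time, and it is tight up to a logarithmic factor in the exponent under the stronger form of that assumption. We know of no earlier PPAD-hardness result for games at inverse polynomial distance from degeneracy, or for nondegenerate games with a bounded number of payoff values.

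Several ideas are borrowed. Our gates extend those of Pure-Circuit [8] to large alphabets, and we protect them by sampling, as in [7, 8]. A forward flow along a path, shielded by a backward flow, goes back to [11]. The column player's matrix is a modification of a unit vector game [19]. Using two copies to handle every missing label comes from [10]. Packing many bits into one letter and routing them follows Marx [14] and Valiant [20]. A quasilinear reduction from End-of-Line to generalized circuits appears in [15], but we do not use it. The new feature here is that both best response polytopes are products of polytopes whose conditioning does not depend on the alphabet size.

## 2 Preliminaries

### 2.1 Definitions

A bimatrix game $(A,B)$ gives the payoffs of the row player and the column player. Each player has at least two pure strategies, and the *size* of the game is the larger number of pure strategies.

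**Definition 1.** [21] (Nondegenerate) A game is *nondegenerate* if every mixed strategy has at most as many pure best responses as there are strategies in its support.

**Definition 2.** (Distance) A game is *$\delta$-nondegenerate* if every game obtained by changing each payoff by less than $\delta$ is nondegenerate.

Games have payoffs in $[0,1]$, although their perturbations may leave this interval.

We recall the Lemke-Howson algorithm for a nondegenerate game [21]. After adding a constant to the payoffs if necessary, let

$$P=\{x\ge 0 : B^Tx\le \mathbf 1\},\qquad Q=\{y\ge 0: Ay\le \mathbf 1\}.$$

A pair $(x,y)\in P\times Q$ has row $i$ as a *label* if $x_i=0$ or $(Ay)_i=1$. It has column $j$ as a label if $y_j=0$ or $(B^Tx)_j=1$. Up to scaling, the equilibria are the pairs other than $(0,0)$ that have all labels.

Both polytopes are simple. Their nonzero vertices correspond to the mixed strategies whose support and set of best responses have equal size, and a vertex is determined by these two sets. The algorithm chooses a *missing label* and follows a path from $(0,0)$ to an equilibrium. Every point of the path has all the other labels. A *pivot* traverses one edge of $P$ or $Q$, so it makes at most one zero coordinate positive. No pair of vertices is visited twice.

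**Definition 3.** [16] (End-of-Line) Successor and predecessor circuits describe a loopless directed graph on bit strings, with all in-degrees and out-degrees at most one. An *end* is a vertex of total degree one. Given an end that is a source, find another end. The *size* $s$ of the instance is the number of inputs, outputs and binary gates.

The *exponential time hypothesis (ETH) for PPAD* [2, 17] says that End-of-Line needs time $2^{s/\mathrm{polylog}(s)}$. By its *linear form* we mean the stronger assumption that, for some $\eta>0$, End-of-Line cannot be solved in time $O(2^{\eta s})$.

### 2.2 Distance to Degeneracy and Pivoting

The distance to degeneracy controls both the supports of the vertices and the stability of the paths.

**Lemma 1.** *In a $\delta$-nondegenerate game, if a mixed strategy has support size $j$ and $j$ pure best responses, then $j\le 1/\delta$.*

*Proof.* The zero game is degenerate, so $\delta\le1$ and we may assume $j\ge2$. By symmetry, let the strategy be a column strategy $y$. Let $\theta\le1/j$ be its smallest positive probability, attained at column $h$, and write $y=(1-\theta)y'+\theta e_h$. Every entry of $Ay-Ay'=\theta(Ae_h-Ay')$ has absolute value at most $1/j$. For each $i$, add $(Ay-Ay')_i$ to all payoffs in row $i$. Now $y'$ has support size $j-1$ and $j$ best responses. Hence $\delta\le 1/j$. □

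**Lemma 2.** *Changing each payoff of a $\delta$-nondegenerate game by less than $\delta$ does not change the length of any Lemke-Howson path.*

*Proof.* All games on the segment between the two games are nondegenerate. Fix a set $I$ of rows and a set $J$ of columns with $|I|=|J|$. Consider the games on the segment in which all rows of $I$ are best responses to some mixed strategy supported in $J$. They form a closed set, by compactness.

In such a game the support is exactly $J$ and the best responses are exactly $I$. The square system $A_{IJ}y_J=u\mathbf 1$, $\mathbf 1^Ty_J=1$ is nonsingular. Otherwise we could move along its kernel until a probability vanished or a new best response appeared, and the game would be degenerate. Thus the set is also open, so it is empty or the whole segment. The same holds for the other player. The vertices therefore keep their label sets, and these determine the paths. □

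## 3 The Main Theorem

**Theorem 1.** *There are constants $c,C>0$ for which the following hold.*

1. *Let $\delta\ge1/n$. In a $\delta$-nondegenerate game of size at most $n$, every Lemke-Howson path has at most $(e\delta n)^{4/\delta}$ pivots.*
2. *Let $C/n\le\delta\le c$. There is a $\delta$-nondegenerate game of size at most $n$ in which the Lemke-Howson path of every missing label has at least $(\delta n)^{c/\delta}$ pivots.*
3. *Let $0<\epsilon<1$. Under ETH for PPAD, no algorithm finds an equilibrium of every $\delta$-nondegenerate game of size $n$ in time $n^{O(1/\delta^{1-\epsilon})}$, even for $\delta\ge1/\log n$. Under the linear form, no algorithm does so for all $\delta$ in time $f(\delta)\,n^{o(1/(\delta\log(1/\delta)))}$, for any function $f$.*

*Parts 2 and 3 hold for games whose payoffs all lie in $\{0,\frac3{11},1\}$.*

**The construction:** Let $\Sigma$ be an alphabet of $N\ge3$ letters, one of which is $0$, and let $V=(\Sigma\setminus\{0\})^r$. We start from a loopless directed graph $H$ on $V$, with in-degrees and out-degrees at most one, and an end $z_0$ that is a source. The graph is given by a straight-line program with $t\ge r$ operations, each an arbitrary table $\Sigma^2\to\Sigma$. The program maps a vertex to its successor and predecessor, and returns the zero tuple for a missing neighbor.

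We will build an $\Omega(1/t)$-nondegenerate game of size $O(tN^2)$, each of whose equilibria reveals another end of $H$. There are three steps: a rule on the graph, a network that enforces the rule, and a game that enforces the network.

**Step 1: the rule.** Define a graph $G$ on $V\times\{0,1,2\}$, and call the second coordinate the *color*. It has edges $(z,0)\to(z,1)\to(z,2)$ for each nonisolated $z$, and an edge $(z,2)\to(z',0)$ for each edge $z\to z'$ of $H$. Put $o=(z_0,0)$. An end of $G$ other than $o$ gives an end of $H$ other than $z_0$.

Write $p^-$ and $p^+$ for the predecessor and successor of $p$, and let $\Gamma(p)=\{p^-,p,p^+\}$, omitting missing neighbors. All cycles of $G$ have length at least six. Hence $\Gamma(p)$ induces a directed path, and its vertices have distinct colors.

A *state* $\xi$ gives each vertex a *height* in $\{0,1,2,3,4\}$, with at most one positive vertex of each color. A missing neighbor has height $0$. A nonisolated vertex $p$ is *wanted* in $\xi$ if all of the following hold:

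- (W1) every positive vertex lies in $\Gamma(p)$;
- (W2) $\xi(p^+)\le3$;
- (W3) $p=o$, or $\xi(p^-)=4$, or $\xi(p)\ge3$, or $\xi(p^+)\ge2$.

A *cluster* is a nonempty set of states in which the height of each vertex varies by at most one. The words *sometimes* and *always* refer to the states of the cluster. Let $W$ be the set of vertices that are sometimes wanted. We consider two conditions:

- (C1) every vertex that is sometimes positive belongs to $W$;
- (C2) every vertex that is always wanted always has height $4$.

**Lemma 3.** *In any cluster, either $W\subseteq\{o\}$, or $W\subseteq\Gamma(q)$ for an always positive vertex $q$. In particular, $W$ has at most one vertex of each color. If (C1) and (C2) hold, then $W$ contains an end other than $o$.*

*Proof.* If a vertex other than $o$ is sometimes wanted, then (W3) gives a vertex $q$ that sometimes has height at least $2$. So $q$ is always positive, and (W1) gives $W\subseteq\Gamma(q)$.

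Now assume (C1) and (C2), and suppose $W$ contains no end other than $o$. We first show that no vertex $p$ is always wanted. Such a vertex has a successor and always has height $4$. Then $W\subseteq\Gamma(p)$, and $p^-\notin W$ by (W2). By (C1), only $p$ and $p^+$ can be positive. Hence $p^+$ is always wanted and has height $4$, which contradicts (W2) for $p$.

If $W\subseteq\{o\}$, then only $o$ can be positive, and $o$ is always wanted. So $W$ contains a vertex other than $o$ and lies on a path $\Gamma(q)$. Let $p$ be the last vertex of $W$ on this path. Then $p\ne o$, so $p^-$ exists, and $W\subseteq\Gamma(p^-)$. Also $p^+\notin W$, so $p^+$ always has height $0$.

Since $p$ is sometimes wanted, (W3) shows that $\xi(p^-)\ge3$ always or $\xi(p)\ge2$ always. Thus $p^-$ always satisfies (W1) and (W3). It is not always wanted, so $\xi(p)=4$ in some state, and $\xi(p)\ge3$ in all of them. But then $W\subseteq\Gamma(p)$, and $p$ always satisfies (W1)–(W3). This is a contradiction. □

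**Step 2: the network.** A *network* consists of gates joined by wires, and it may have cycles. Each gate input is fed by one gate output, and each output feeds at most one input. An *assignment* gives each wire a nonempty subset of $\Sigma$. We write $u=a$ if the value of $u$ is $\{a\}$, and then call $u$ *pure*. We write $u\le a$ if its value is contained in $\{0,a\}$. There are three kinds of gates.

1. SPLIT has input $u$ and outputs $v,w$. For some $a\in u$, either $v=a$ and $w\le a$, or $v\le a$ and $w=0$. If $u=a$, then $v=w=a$.
2. TABLE has inputs $u,v$, output $w$ and a table $g:\Sigma^2\to\Sigma$. It requires $w\subseteq\{0\}\cup g(u\times v)$. If $u=a$ and $v=b$, then $w=g(a,b)$.
3. JOIN has inputs $u,v$ and output $w$. It requires $w\subseteq\{0\}\cup u\cup v$. If $u$ or $v$ is pure and nonzero, then $0\notin w$.

A *solution* is an assignment that satisfies every gate.

By induction, the ordered leaves of a tree of SPLIT gates with input $u$ have the form

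$$a,\dots,a,\ v,\ 0,\dots,0\qquad\text{with } a\in u,\ v\le a.\tag{1}$$

If $u=a$, all leaves equal $a$. We use such trees to copy wires. Copies of a pure wire are exact, and copies of a wire that is $\le a$ are $\le a$. Thus a program with $t$ operations can be run on pure inputs with $O(t)$ gates.

A *register* is an $r$-tuple of wires. We extend (1) to registers by a *sampler*, which turns $(u_1,\dots,u_r)$ into 64 registers. First split each $u_l$ into $u_l^1,\dots,u_l^{64}$, and let $a_l$ be its letter in (1). Let $g(a,b)=a$ for $b\ne0$, and $g(a,0)=0$. For each $j$, use TABLE gates and copies to form

$$f^j=g(\cdots g(g(u_1^j,u_2^j),u_3^j)\cdots,u_r^j).$$

The $j$th output is $(g(u_1^j,f^j),\dots,g(u_r^j,f^j))$. This takes $O(r)$ gates in all.

Put $z=(a_1,\dots,a_r)$. The $j$th output is always $\le z$ in each coordinate. It is zero if some $u_l^j=0$. It equals $z$ if $z\in V$ and $u^j_l=a_l$ for all $l$. So all outputs are zero when $z\notin V$. When $z\in V$, the earliest position of $v$ among the $r$ sequences (1) shows that the outputs have the form

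$$z,\dots,z,\ z',\ 0,\dots,0\qquad\text{with } z'\le z.\tag{2}$$

If the input is a pure tuple in $V$, all outputs equal it.

Our network has three *main registers* $R_0,R_1,R_2$, one for each color, and each feeds a sampler. For $j=1,\dots,16$, *sample* $j$ consists of outputs $j,j+16,j+32,j+48$ of all three samplers. It is *good* if these twelve registers are pure and each is zero or in $V$. By (2), at most three samples are not good.

A good sample describes a state: the height of $(z,i)$ is the number of its four registers from $R_i$ that equal $z$. By (2) again, the states of the good samples form a cluster, which we call the cluster of the assignment.

To each sample we attach a program that, on a good sample, outputs three registers. The $i$th is $z$ if $(z,i)$ is wanted, and zero if no vertex of color $i$ is wanted. The only candidates are $o$, the positive vertices and their neighbors. So the program needs a constant number of calls to the program of $H$, comparisons and selections, which take $O(t)$ gates.

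Finally, the samples vote. For each color $i$ and coordinate $l$, divide the sixteen output wires into four groups of four. Combine each group by TABLE gates that return $a$ on input $(a,a)$ and $0$ on unequal inputs. Combine the four results by three JOIN gates. The output of the last one, a *final* JOIN, is wire $l$ of $R_i$.

The network has $O(t)$ gates. A *weak solution* is defined like a solution, except that a final JOIN need only satisfy $w\subseteq\{0\}\cup u\cup v$.

**Lemma 4.** *The cluster of a weak solution satisfies (C1). The cluster of a solution also satisfies (C2).*

*Proof.* Fix a color $i$. By Lemma 3, $W$ has at most one vertex $(b,i)$ of this color. Put $b=0$ if it has none. Every good sample votes for $b$ or for zero. Each group contains a good sample, so its result in coordinate $l$ is $\le b_l$. Hence $R_i\le b$.

If $(z,i)$ is sometimes positive, then each $z_l$ is a nonzero letter in the value of wire $l$ of $R_i$. So $z=b$, which proves (C1).

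Suppose $(b,i)$ is always wanted. Some group consists of good samples only, and its result is the nonzero letter $b_l$. In a solution, the JOIN gates then give $R_i=b$. All 64 outputs of the sampler equal $b$, which proves (C2). □

**Step 3: the game.** Take any network with $L$ gates, and put $\alpha=3/11$. Each gate gets five *lanes*. A lane $\ell$ is a set of columns: one column $(\ell,a)$ for each $a\in\Sigma$, and one *guard* column.

Number the lanes of a gate $1,\dots,5$. Let $Y_i$ be the total weight of $y$ on lane $i$, and let $Y_i(S)=\sum_{a\in S}y_{i,a}$ for $S\subseteq\Sigma$. We describe each row of $A$ by its inequality in $Ay\le\mathbf 1$. Every gate has five *base rows*,

$$Y_1\le1,\qquad Y_2\le1,\qquad Y_3\le1,\qquad Y_4\le1,\qquad Y_5+\alpha Y_3\le1.$$

It also has *cuts* of two kinds, indexed by rectangles $S\times T\subseteq\Sigma^2$:

$$\alpha\,(Y_1(S)+Y_2(T)+Y_3+Y_4)\le1\qquad\text{(first kind)},$$

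$$\alpha\,(Y_1(S)+Y_2(T)+Y_3+Y_5)\le1\qquad\text{(second kind)}.$$

Each row has a *letter* and is *owned* by a lane. Base row $i$ has letter $0$ and is owned by lane $i$. The table lists the cuts as (rectangle; letter; owner), with $a,b$ ranging over $\Sigma$.

| Gate | Input lanes | Output lanes | First kind | Second kind |
|---|---|---|---|---|
| SPLIT | 1 | 4, 5 | $(\{a\}\times\Sigma;\ a;\ 4)$ | $(\{a\}\times\Sigma;\ a;\ 5)$ |
| TABLE | 1, 2 | 4 | $(\{a\}\times\{b\};\ g(a,b);\ 4)$ | none |
| JOIN | 1, 2 | 3 | $(\{a\}\times\Sigma;\ a;\ 3)$, $a\ne0$ | $(\Sigma\times\{b\};\ b;\ 3)$, $b\ne0$ |

Arrange all $5L$ lanes in one cycle, so that for each wire between two gates, the output lane is immediately followed by the input lane. This is possible because these pairs of lanes are disjoint. Write $\ell+1$ for the lane after $\ell$.

A row with owner $\ell$ and letter $a$ *points to* column $(\ell+1,a)$. In this row, $B$ has payoff $1$ in that column, payoff $\alpha$ in the guard column of lane $\ell+1$, and $0$ elsewhere.

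The game has payoffs in $\{0,\alpha,1\}$, and its size is at least $N$ and $O(LN^2)$. The polytope $Q$ is a product with one factor for each gate, and $P$ is a product with one factor for each lane.

For $y\in Q$, the four terms of a tight cut are at most $1$ and add up to $11/3$. So *each term of a tight cut is at least $2/3$*. Two cuts of the same kind in a gate have disjoint sets $S$ or disjoint sets $T$. So *at most one cut of each kind is tight in a gate*.

**Lemma 5.** *The game is $(c_0/L)$-nondegenerate, for an absolute constant $c_0>0$.*

*Proof.* In this proof, a constraint means one of the inequalities in $Ay\le\mathbf 1$ or $B^Tx\le\mathbf 1$. We first show that a point of a factor with $j$ positive coordinates has at most $\min(j,7)$ tight constraints.

In a factor of $P$, the constraints say that certain disjoint groups of variables each have sum at most $1$, and that the total is at most $11/3$. At most three groups are tight, and each contains a positive variable. If the total is $11/3$, some positive variable lies outside the tight groups. The claim follows for $P$.

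A factor of $Q$ has at most $5+2=7$ tight rows. Define the *excess* of lane $i$ as its number of positive variables, minus one if base row $i$ is tight. It is nonnegative. We must show that the number of tight cuts is at most the total excess. A lane of excess zero is empty, or has a single positive variable and a tight base row.

If the total excess is zero, every term of every cut is $0$, $1$ or $8/11$. Such terms cannot add up to $11/3$, so no cut is tight.

It remains to exclude two tight cuts when one lane $i$ has excess one and the others have excess zero.

- If $i=5$, the terms of the first cut are integers, which is impossible.
- If $i=4$, the terms of the second cut are multiples of $1/11$, which is impossible.
- If $i=3$, the terms from lanes 1, 2 and 4 all equal $1$. Comparing the cuts gives $Y_5=1$, although $Y_5\le1-\alpha Y_3<1$.
- If $i=1$, the terms from lanes 2, 3 and 4 equal $1$, and $Y_5=8/11$. So both $2/3$ and $31/33$ are sums of variables of lane 1. But this lane has either one positive variable, or two with sum $1$, so this is impossible. The case $i=2$ is the same.

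We now make the claim quantitative. The positive coordinates of a vertex of a factor solve a nonsingular system of order at most seven, with coefficients in $\{0,\alpha,1\}$ and right side $\mathbf 1$. There are finitely many such systems. So there is an absolute constant $\gamma>0$ such that every slack at every vertex is $0$ or at least $\gamma$.

At a point of a factor with $j$ positive coordinates, at most $j$ constraints have slack below $\gamma/8$. Otherwise, choose $\min(j,7)+1$ of them. Their slacks add up to less than $\gamma$. However, the point is a convex combination of vertices with at most $j$ positive coordinates, and at each of these the same slacks add up to at least $\gamma$. Summing over the factors, the same bound holds in $P$ and in $Q$.

The coordinates of a point of $P$ or $Q$ add up to at most $\frac{11}3\cdot5L<19L$. Take a mixed strategy with support size $j$, and let $u$ be the payoff of a best response. Dividing the strategy by $u$ gives a point of $P$ or $Q$, so $u>1/(19L)$. Hence at most $j$ responses have payoff greater than $u-\gamma/(152L)$. If payoffs change by less than $\gamma/(304L)$, all best responses are among these. □

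Next we relate the game to the network. Given $y\in Q$, call a lane *regular* if each of its positive columns is pointed to by a tight row. In particular, its guard has weight zero. Call lane $\ell$ *active* if $\ell$ and $\ell+1$ are regular and $\ell+1$ is nonempty, that is, has positive weight. The *value* of a wire is the set of letters with positive weight in the lane following its output lane.

**Lemma 6.** *Let $(x,y)\in P\times Q$.*

1. *If the pair has as labels all rows owned by $\ell$ and all columns of $\ell+1$, then $\ell+1$ is regular.*
2. *If $\ell+1$ is regular and nonempty, then $\ell$ is nonempty.*
3. *A gate whose five lanes are active is satisfied.*
4. *A SPLIT whose lane 1 is regular and whose other lanes are active is satisfied once $0$ is added to its input. A JOIN satisfies $w\subseteq\{0\}\cup u\cup v$ whenever the lane after its output lane is regular.*

*Consequently, every equilibrium gives a solution of the network.*

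*Proof.* (1) The rows owned by $\ell$ that are positive in $x$ are tight, so there are at most three. Each has weight at most $1$. Since $3\alpha<1$, the constraint of the guard of $\ell+1$ is not tight, and the guard has weight zero. Any other positive column of $\ell+1$ has a tight constraint in $P$. So it is pointed to by a row that is positive in $x$, and that row is tight.

(2) Lane $\ell$ owns a tight row, and this forces its total weight to be at least $2/3$.

(3) and (4) An active lane owns a tight row. If it owns no cuts, its base row is tight. Every letter of an output is the letter of a tight row owned by the output lane.

For SPLIT, we have $Y_2(\Sigma)=Y_3=1$. Let $a$ be a letter of largest weight $\theta$ in lane 1, taking $a=0$ if the lane is empty. The rows owned by lanes 4 and 5 become

$$Y_4\le1,\qquad Y_4\le\tfrac53-y_{1,b},\qquad Y_5\le\tfrac8{11},\qquad Y_5\le\tfrac53-y_{1,b}\qquad(b\in\Sigma).$$

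Only cuts with $b=a$ can be tight, so $v\le a$ and $w\le a$. If $\theta>2/3$, then $v=a$. If $\theta\le2/3$, then $w=0$, because $8/11<5/3-\theta$. If lane 1 is active and the input is pure, then $\theta=1$, so neither base row is tight and $v=w=a$. If instead $0$ is added to the input, the input can be pure only when $a=0$, and then $v=w=0$.

For TABLE, a tight cut for $\{a\}\times\{b\}$ has $a\in u$ and $b\in v$. If $u=a$ and $v=b$, then $y_{1,a}=y_{2,b}=Y_3=1$. This gives $Y_4\le2/3$, so the base row is not tight and $w=g(a,b)$.

For JOIN, the letter of a tight cut is nonzero and has positive weight in lane 1 or 2. This gives $w\subseteq\{0\}\cup u\cup v$. Suppose all lanes are active and $0\in w$. Then all five base rows are tight. The cuts give $y_{1,a}\le2/3$ and $y_{2,b}\le31/33$ for all nonzero $a,b$. So neither input is pure and nonzero.

In an equilibrium, all lanes are regular by (1). Some lane is nonempty, so all are, by (2). Hence all lanes are active, and (3) applies. □

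By Lemmas 3, 4 and 6, every equilibrium of the game built from $H$ reveals an end other than $z_0$. We find it among the wanted vertices of the good samples.

*Proof of Theorem 1.* **Part 1.** By Lemma 1, a vertex of $P$ or $Q$ is determined by two sets of size at most $1/\delta$. An $n$-element set has at most $(e\delta n)^{1/\delta}$ such subsets. So there are at most $(e\delta n)^{4/\delta}$ pairs of vertices.

**Part 2.** Let $H$ be the path through all of $V$ in lexicographic order. Its program increments and decrements a counter, so $t=O(r)$. Then $G$ is a path. Number its vertices $0,1,\dots,D$, where $D=3(N-1)^r-1$.

Build the game from two disjoint copies of the network. Let the lanes of each copy form an interval of the cycle. In each interval, put last the $3r$ pairs of lanes that belong to the wires of the main registers.

Fix a missing label. By Lemma 6(1), all lanes except one fixed lane are regular at every point of the Lemke-Howson path. From now on, consider the copy that does not contain this lane. By Lemma 6(2), its nonempty lanes always form an initial part of its interval. Let $\omega$ be the first lane of its last $3r$ pairs.

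Suppose $\omega$ is nonempty at a point of the path. Then all earlier lanes of the interval are active. The remaining lanes are the output lanes of the final JOINs and the input lanes of the SPLITs that they feed. Add $0$ to the value of each wire of the main registers. By Lemma 6(3) and 6(4), we obtain a weak solution, so its cluster satisfies (C1).

Define the *position* of a state as its largest positive vertex, or $0$ if it has none. By (C1) and the first assertion of Lemma 3, positions within the cluster differ by at most two. Define the position of the point as the largest of them.

Lane $\omega$ is empty at $(0,0)$ and nonempty at the final equilibrium. Consider the last pivot that makes it nonempty. Before this pivot, $\omega$ and all later lanes of the interval are empty. Only one coordinate becomes positive, so the later lanes are still empty afterwards. All main registers are then zero, and the position is $0$.

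Now consider any later pivot. Its midpoint also lies on the path and has $\omega$ nonempty, so it has a good sample. The supports at both endpoints are contained in the support at the midpoint, and the lanes carrying the sample are nonempty at both. So this sample describes the same state at both endpoints. The two clusters intersect, and the position increases by at most two.

At the final equilibrium, the same samples belong to a solution. By Lemmas 3 and 4, vertex $D$ is sometimes wanted. By (W1) and (W3), the position is at least $D-1$. So the path has at least $(D-1)/2\ge(N-1)^r$ pivots.

By Lemma 5, the game is $(c_1/r)$-nondegenerate and has size at most $c_2rN^2$, for absolute constants $c_1,c_2$. Take

$$r=\lfloor c_1/\delta\rfloor,\qquad N=\left\lfloor\sqrt{n/(c_2r)}\right\rfloor.$$

If $c$ is small enough and $C$ is large enough, then $r\ge c_1/(2\delta)$ and $N-1\ge(\delta n)^{1/3}\ge2$. Hence $(N-1)^r\ge(\delta n)^{c/\delta}$.

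**Part 3.** We use the following theorem of Valiant [20]. For every $K\ge 2$ there is an acyclic directed graph of bounded degree, with $O(K\log K)$ nodes and distinguished nodes $\pi_1,\dots,\pi_K$, that has this property. For any graph on $\{1,\dots,K\}$ with in-degrees and out-degrees at most one, all of whose edges $(i,j)$ have $i<j$, the edges can be realized by edge-disjoint directed paths from $\pi_i$ to $\pi_j$. The graph and the paths can be found in polynomial time.

Take an End-of-Line instance of size $s$ and an integer $k$ with $2\le k\le s$. Form one circuit of size $O(s)$, with fan-in and fan-out at most two, that computes the two neighbors of a vertex and whether they exist. Order its nodes topologically, with inputs first and outputs last. Cut this order into $K=O(k)$ groups of $O(s/k)$ nodes. Do this so that the input vertex and both output vertices are cut in the same way, each into $r\le k$ groups of its own.

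The wires between groups form a multigraph with in-degrees and out-degrees at most $\Delta=O(s/k)$. By König's edge coloring theorem, it is a union of $\Delta$ graphs with in-degrees and out-degrees at most one. Route each of these in Valiant's graph, and evaluate group $i$ at $\pi_i$. Every edge then carries at most $\Delta$ bits.

Let the nonzero letters be the bit strings of a length $\Theta(s/k)$ that suffices to hold all bits handled at one node. Each node is evaluated by $O(1)$ table operations. Encode a vertex by its $r$ padded pieces, and declare all other tuples isolated, which costs $O(k)$ further operations. We obtain a program with $t=O(k\log k)$ and $N=2^{\Theta(s/k)}$.

The construction now gives a $\delta_k$-nondegenerate game of size $n$, where

$$\delta_k=\Theta\!\left(\frac1{k\log k}\right),\qquad 2^{\Omega(s/k)}\le n\le2^{O(s/k)}\,k\log k.$$

Building the game and decoding an equilibrium take time $2^{O(s/k)}\mathrm{poly}(s)$.

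For the first claim, take $k=\lceil s^{1/3}\rceil$. Then $\log n=\Theta(s^{2/3})$, so $\delta_k\ge1/\log n$ for large $s$. An algorithm with running time $n^{O(1/\delta^{1-\epsilon})}$ would solve End-of-Line in time $2^{O(s^{1-\epsilon/3}\log s)}$. This contradicts ETH for PPAD.

For the second claim, suppose the running time is $f(\delta)n^{h(\delta)}$, where $h(\delta)=o(1/(\delta\log(1/\delta)))$ as $\delta\to0$. Then $h(\delta_k)=o(k)$. For each fixed $k$, we solve End-of-Line in time $2^{O(s(1+h(\delta_k))/k)}\mathrm{poly}(s)$. For any $\eta>0$, this is $O(2^{\eta s})$ once $k$ is large enough. This contradicts the linear form. □

Together with Lemma 2, Theorem 1 shows that small perturbations cannot repair the Lemke-Howson algorithm.

**Corollary 1.** *For $C/n\le\delta\le c$, there is a game of size at most $n$ on which the Lemke-Howson algorithm needs at least $(\delta n)^{c/\delta}$ pivots, for every perturbation smaller than $\delta$ and every missing label. For $\delta=C/n$, this is $2^{\Omega(n)}$.*

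The perturbation may be random, or it may be chosen together with the label by someone who knows the game.

We finish with the number of payoff values. Du [9] observed that nondegeneracy severely restricts win-lose games. A third value already brings back the full difficulty of the problem.

**Theorem 2.** *An equilibrium of a nondegenerate game with two payoff values can be found in polynomial time. For every fixed $\epsilon>0$, finding an equilibrium is PPAD-complete for games of size $n$ with payoffs in $\{0,\frac3{11},1\}$ that are promised to be $n^{-\epsilon}$-nondegenerate.*

*Proof.* Scale the two values to $0$ and $1$. Each pure strategy has a unique best response, so each column of $A$ and each row of $B$ contains exactly one $1$. Follow best responses until they close a cycle, with $j$ rows and $j$ columns, and let both players mix uniformly over it. Strategies on the cycle earn $1/j$ and all others earn $0$. So this is an equilibrium.

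For three values, membership holds for all bimatrix games [16]. For hardness, take an End-of-Line instance of size $s$. Represent bits by two nonzero letters, and declare tuples that contain other letters isolated. Then $t$ and $L$ are $O(s)$, whatever the alphabet size. Choose $N\ge3$ polynomial in $s$ with $N^\epsilon\ge L/c_0$. The game has polynomial size $n\ge N$, and it is $n^{-\epsilon}$-nondegenerate by Lemma 5. Each of its equilibria reveals another end. □

## 4 Conclusion and Future Works

We have shown that, for $C/n\le\delta\le c$, the worst case of the Lemke-Howson algorithm on $\delta$-nondegenerate games is $(\delta n)^{\Theta(1/\delta)}$ pivots. A constant distance from degeneracy gives a polynomial algorithm. A distance of $n^{-\epsilon}$ leaves the problem PPAD-complete, even with three payoff values.

For general algorithms, a factor $\log(1/\delta)$ in the exponent remains between the upper bound and the conditional lower bound. It comes only from routing, and a similar gap appears in Marx's bound for constraint satisfaction [14]. It would be interesting to close it. Our proof also uses the particular value $3/11$, and we have not determined which other triples of payoffs make nondegenerate games hard to solve.
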